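\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cat}[1]{\xrightarrow{\,#1\,}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\toss}{\mathsf{toss}}
\newcommand{\wait}{\mathsf{wait}}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}

\title{Zeno Computation and Blowup Probabilities\\ in Stochastic Chemical Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory of a stochastic chemical reaction network is \emph{Zeno}, or \emph{blows up}, if it has infinitely many reactions in finite time. Huang, Lutz, Lutz, and Migunov proved that algorithmically random trajectories with bounded molecular counts are never Zeno. We study unbounded counts, under mass-action kinetics in a fixed volume.

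Our main theorem is that a \emph{bimolecular} network (at most two reactants and three products per reaction) can perform an infinite computation in finite time and make its own blowup depend on the outcome. For each register program we construct such a network. For all positive rate constants, every trajectory that starts in a standard state and is random relative to those constants follows the program after finitely many errors. It is Zeno exactly when it executes a designated instruction finitely often.

This yields an exact description of blowup probabilities. A $[0,1]$-valued function of finitely many initial counts and rate constants is the blowup probability of some network, with its other parameters fixed, if and only if its strict superlevel sets are $F_\sigma$. In particular, a \emph{single} bimolecular network realizes \emph{every} function $\N\to[0,1]$ of one initial count, for a suitable real value of one rate constant. We also prove that a bimolecular network can, with probability 1, settle on the answer to the halting problem before blowing up; that absence of blowup is $\Pi^0_2$-complete; and that a network can blow up almost surely and still have a Martin-L\"of random trajectory that does not.
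\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic chemical reaction networks serve both as models of molecular systems and as a language for programming them. The first thing to ask about such a model is whether it defines a behavior for all time.

Informally, a network is a finite list of reactions, such as $X+Y\to 2X+Y$, each of which occurs at a rate proportional to the number of ways of choosing its reactants. The counts of the species then form a continuous-time Markov chain (CTMC). Rates grow with counts, so the sojourn times along a trajectory may have a finite sum. Such a trajectory is called \emph{Zeno}, and is also said to \emph{explode} or \emph{blow up}.

Huang, Lutz, Lutz, and Migunov \cite{HLLM} defined randomness for individual trajectories of CTMCs and proved that random trajectories with bounded molecular counts are not Zeno. Their stated interests were the computational power of networks and Kolmogorov's program, which turns laws about \emph{almost every} trajectory into laws about \emph{every random} trajectory and then asks how much randomness is needed.

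For unbounded counts, blowup is known to have probability 0 in complex balanced networks \cite{ACKK}, in second-order endotactic networks \cite{Xu}, and, by recent work, in all weakly reversible networks \cite{CC} (see also \cite{PDZ}). Wiuf and Xu \cite{WX} gave a necessary and sufficient condition, in terms of four explicit parameters, for networks with one-dimensional stoichiometry, and they noted that the mechanism of explosion is largely unknown in general. Blowup requires a reaction that has at least two reactants and increases the number of molecules \cite[Theorem 3.8]{Xu}. The first case in which it can occur is thus that of at most two reactants and at most three products per reaction. We call such networks \emph{bimolecular}.

Our main contribution is to show that a bimolecular network can run an arbitrary infinite computation \emph{during} its blowup, and can let that computation decide whether the blowup is completed (Theorem~\ref{thm:sim}). This has four consequences.
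\begin{enumerate}
\item We determine exactly which functions of initial counts and rate constants are blowup probabilities (Theorem~\ref{thm:prob}). They are the $[0,1]$-valued functions $f$ for which every set $\{f>c\}$ is a countable union of closed sets. For each number of variables, one bimolecular network with one additional real parameter realizes them all. This statement does not mention algorithms, but we prove it by analyzing individual random trajectories.
\item Bimolecular networks decide all $\Delta^0_2$ sets, including the halting problem, with probability 1 and in finite time, in the sense that the output stabilizes before blowup. The distribution of the blowup time does not depend on the input (Theorem~\ref{thm:delta}).
\item Absence of blowup is $\Pi^0_2$-complete for bimolecular networks, whether the rate constants and initial state are given or universally quantified. Almost sure blowup is $\Pi^0_3$-complete (Theorem~\ref{thm:complete}). Thus the one-dimensional criterion of \cite{WX} has no computable counterpart in general.
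\item Kolmogorov's program succeeds, with very little randomness, for the law that almost no trajectory is Zeno. For the law that almost every trajectory is Zeno, it can \emph{fail} at the level of Martin-L\"of randomness, while weak 2-randomness suffices (Theorem~\ref{thm:howmuch}).
\end{enumerate}
These are theorems about the standard fixed-volume model. Any trajectory that blows up eventually exceeds the densities at which that model is physically accurate.

The closest earlier work is the simulation of register machines by a single ``leader'' molecule, due to Soloveichik, Cook, Winfree, and Bruck \cite{SCWB} and, for population protocols, to Angluin, Aspnes, and Eisenstat \cite{AAE}. Cummings, Doty, and Soloveichik \cite{CDS} arranged for such a simulation to make only finitely many errors, and thereby computed the $\Delta^0_2$ sets in the limit of infinite time. We use both ideas, but they do not by themselves control blowup. If a simulated machine starts the reaction $2A\to3A$ when it halts, then an error can start that reaction too. The machine must therefore keep running during the blowup and remain able to stop it. But in those simulations the leader must meet species of small count, and each such meeting takes constant expected time; this is the bottleneck studied in \cite{CCDS}. The new ingredients here are a clock that accelerates only with the leader's cooperation and a memory that the leader reads without meeting the molecules that store it.

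Several other ideas are borrowed. Our source of exact probabilities is the embedding of P\'olya's urn in a branching process \cite{AK}. The test in Lemma~\ref{lem:prog} follows the approach of Cover \cite{Cover} and of Dembo and Peres \cite{DP} to deciding properties of a mean in the limit. Systems that measure their own parameters were used to build uncomputable phase diagrams in \cite{BCW}. For deterministic polynomial differential equations, finite-time blowup was shown to be undecidable in \cite{GBC}.

The argument proceeds as follows. In section~\ref{sec:random} we isolate two properties of random trajectories, which are the only probabilistic facts that the simulation uses. In section~\ref{sec:prog} we write register programs that recover from any finite number of errors. Section~\ref{sec:net} describes the network, and section~\ref{sec:sim} proves the simulation theorem. Sections~\ref{sec:prob}, \ref{sec:comp}, and~\ref{sec:howmuch} derive the consequences listed above.

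\section{Random trajectories}\label{sec:random}

A \emph{chemical reaction network} (CRN) has finitely many \emph{species} and finitely many \emph{reactions}. A \emph{state} $q$ assigns a count $q(X)\in\N$ to each species $X$. A reaction is a pair $\rho=(v,v')$ of distinct states, its reactants and its products, and its \emph{net effect} is $v'-v$. Given a \emph{rate constant} $k_\rho>0$, the reaction takes $q$ to $q+v'-v$ at rate
\[k_\rho\prod_X q(X)\,(q(X)-1)\cdots(q(X)-v(X)+1).\]
No reaction that we construct has a repeated reactant, so for our networks the usual variants of this formula agree up to rescaling the rate constants.

A CRN, its rate constants, and an initial state define a CTMC, whose law we call $\mu$. A \emph{trajectory} $\btau=((q_0,t_0),(q_1,t_1),\ldots)$ lists the successive states and sojourn times. Its \emph{lifetime} is $\zeta=\sum_n t_n$, which is $\infty$ if a terminal state is reached. The trajectory is \emph{Zeno} if $\zeta<\infty$, and $\mu(\zeta<\infty)$ is the \emph{Zeno probability}.

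As in \cite{HLLM}, a \emph{cylinder} fixes finitely many initial states and confines their sojourn times to intervals between dyadic quantiles. A computably enumerable union of cylinders is \emph{effectively open}. A trajectory is \emph{random} if it lies outside $\bigcap_j V_j$ whenever the $V_j$ are uniformly effectively open and $\mu(V_j)\le2^{-j}$. This is equivalent to the martingale definition in \cite{HLLM}. If the rate constants are not computable, then these notions are taken relative to an oracle that computes them. In every case, almost every trajectory is random.

We use two routine facts. First, a condition is effectively open if it is witnessed by finitely many states together with strict inequalities between computable functions of finitely many sojourn times. Second, by Solovay's lemma \cite{DH}, if $B_0,B_1,\ldots$ are uniformly effectively open and $\sum_j\mu(B_j)<\infty$, then each random trajectory lies in only finitely many $B_j$.

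A \emph{channel} is a set $E$ of reactions that, along with any reaction, contains all reactions with the same net effect. A trajectory determines the times at which $E$ \emph{fires}. For an interval $I\subseteq[0,\zeta)$, let $n_E(I)$ be the number of firings of $E$ in $I$, and let $\Lambda_E(I)$ be the integral over $I$ of the total rate of $E$. When $I=(0,t]$ we write $n_E(t)$ and $\Lambda_E(t)$.

\begin{lemma}\label{lem:reg}
For each random trajectory there is a constant $K$ such that the following hold for all channels $E,F$ and all $0\le t<t'<\zeta$, where $I=(t,t']$.
\begin{enumerate}
\item $|n_E(I)-\Lambda_E(I)|\le K\big(1+\sqrt{\Lambda_E(I)}\big)\ln(3+\Lambda_E(t'))$.
\item If $E$ fires at $t$ and $F$ fires at $t'$, then $\Lambda_F(I)\ge K^{-1}n_E(t)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many channels, so we may fix $E$ and $F$.

1. By summing, we may assume that all reactions in $E$ have the same net effect. The random time change representation \cite{AKbook} then gives $n_E(t)=\Pi(\Lambda_E(t))$ for all $t<\zeta$, where $\Pi$ is a unit Poisson process. For $m\ge3$, let $B_m$ be the set of trajectories that have an interval $I=(t,t']$ with $\Lambda_E(t')<m$ and
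\[|n_E(I)-\Lambda_E(I)|>8\big(1+\sqrt{\Lambda_E(I)}\big)\ln m.\]
Moving $t$ and $t'$ slightly to the right, we may take them to be rational and not jump times. Hence the $B_m$ are uniformly effectively open.

If $\xi$ is Poisson with mean $\ell\ge1$ and $\theta=\pm\ell^{-1/2}$, then $\mathbb{E}e^{\theta(\xi-\ell)}=e^{\ell(e^\theta-1-\theta)}\le e$. So $|\xi-\ell|>4\sqrt\ell\ln m$ has probability at most $2em^{-4}$. Thus, with probability at least $1-6m^{-2}$, no increment of $\Pi$ between integers in $[0,m]$ deviates this much. In that case, rounding endpoints outward and inward shows that the increment over any subinterval of $[0,m]$ of length $\ell$ differs from $\ell$ by at most
\[2+4\sqrt{\ell+2}\,\ln m\le8(1+\sqrt\ell)\ln m.\]
Therefore $\mu(B_m)\le6m^{-2}$, and a random trajectory avoids $B_m$ for all $m$ from some $m_0$ on. Take $m=\max\{m_0,\lfloor\Lambda_E(t')\rfloor+1\}$.

2. Let $B'_j$ be the set of trajectories on which the $j$th firing of $E$, at some time $t$, is followed by a firing of $F$ at some $t'>t$ with $\Lambda_F((t,t'])<j^{-2}$. These sets are uniformly effectively open. By the strong Markov property and the same representation, $\mu(B'_j)\le|F|j^{-2}$. So a random trajectory lies in finitely many $B'_j$. For each exceptional $j$, the integrated rate up to the next firing of $F$ is still positive, and we enlarge $K$ accordingly.
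\end{proof}

Taking $t=0$ in part 1 gives
\begin{equation}\label{eq:lln}
n_E(t)=\Lambda_E(t)+O\big(1+\Lambda_E(t)^{2/3}\big).
\end{equation}
In particular, $1+n_E=\Theta(1+\Lambda_E)$, and a channel fires infinitely often if and only if its integrated rate is unbounded.

\section{Register programs}\label{sec:prog}

A \emph{register program} has registers $1,\ldots,m$, which hold natural numbers, coins $0,\ldots,d$, and finitely many \emph{lines}. Each line carries one of the following instructions.
\begin{itemize}
\item $\inc(i;p')$: increment register $i$ and go to line $p'$.
\item $\dec(i;p',p'')$: if register $i$ is positive, decrement it and go to $p'$; otherwise go to $p''$.
\item $\toss(j;p_0,p_1)$: receive a bit $b$ from coin $j$ and go to $p_b$.
\item $\wait(p')$: go to $p'$.
\end{itemize}
By inserting increments of a spare register, we always arrange that each line and its successors are distinct, and that every successor of a $\dec$, $\toss$, or $\wait$ line is an $\inc$ line.

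An \emph{execution} is an infinite sequence of steps that obey these rules, starting from an \emph{arbitrary} line and \emph{arbitrary} register contents. Intuitively, it is what remains of a computation after its last error. An execution \emph{has biases} $z\in[0,1]^{d+1}$ if, for each coin $j$ that it tosses infinitely often, the number of 1s among the first $n$ tosses of that coin is $z_jn+O(n^{5/6})$.

A \emph{loop routine} is a piece of code built from increments by concatenation and by loops of the form ``while decrementing $c$ succeeds, do $B$,'' where $B$ does not use register $c$. By induction on its structure, a loop routine reaches its end from any line and any register contents. Such loops can clear and copy registers. So, by the theorem of Meyer and Ritchie \cite{MR}, every primitive recursive function is computed by a loop routine that preserves its arguments and begins by clearing its scratch registers.

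A set $Z\subseteq[0,1]^{d+1}$ is $\Sigma^0_2$ if $Z=\bigcup_aZ_a$, where $Z_a$ is the complement of the union of a family $W_a$ of open rational boxes, and the $W_a$ are uniformly computably enumerable. We may assume that $Z_0\subseteq Z_1\subseteq\cdots$.

\begin{lemma}\label{lem:prog}
Programs with the following properties exist. In parts 1 and 2 they can be computed from descriptions of $Z$ and $\psi$.
\begin{enumerate}
\item For a $\Sigma^0_2$ set $Z\subseteq[0,1]^{d+1}$: an execution with biases $z$ waits finitely often if and only if $z\in Z$.
\item For a $\Sigma^0_2$ sentence $\psi$: the program has no $\toss$ lines, and an execution waits finitely often if and only if $\psi$ is true.
\item For a $\Delta^0_2$ set $A\subseteq\N$: the program has no $\wait$ lines, each line is labeled 0 or 1, and for $x\in\N$ every execution with bias $z_1=x/(1+x)$ eventually visits only lines labeled $1_A(x)$.
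\end{enumerate}
\end{lemma}

\begin{proof}
1. The program has registers $n,a,h_0,\ldots,h_d$ and repeats the following pass. It increments $n$, tosses each coin $j$, and adds the result to $h_j$. It then uses a loop routine to test whether the closed cube with center $h/n$ and half-side $n^{-1/7}$ lies in a box that is enumerated into $W_a$ within $n$ steps. If so, it increments $a$ and waits.

Every execution finishes its first, possibly partial, pass and then performs complete passes forever. The initial contents affect $n$ and $h$ only by additive constants, so $h/n=z+O(n^{-1/6})$, and the cube contains $z$ for all large $n$. If $z\in Z_{a_0}$, then the test fails whenever $n$ is large and $a\ge a_0$, so there are finitely many waits. Conversely, suppose that there are finitely many waits, and let $a$ be the final value of that register. If $z\notin Z_a$, then the cubes eventually lie in one box of $W_a$, and the test succeeds again. Hence $z\in Z_a$.

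2. Write $\psi$ as $\exists a\,\forall n\,\phi(a,n)$ with $\phi$ primitive recursive. Omit the tosses, and test instead whether every $a'\le a$ has some $n'\le n$ with $\neg\phi(a',n')$. The same argument applies.

3. By the limit lemma, $1_A(x)=\lim_ng(x,n)$ for a primitive recursive, $\{0,1\}$-valued $g$. Use two copies, labeled 0 and 1, of the following pass. Increment $n$, toss coin 1, and add the result to $h$. Find the least $x'\le n$ that minimizes $|x'/(1+x')-h/n|$, and go to the copy labeled $g(x',n)$. For all large $n$ we have $x'=x$.
\end{proof}

\section{A bimolecular network for each program}\label{sec:net}

Fix a register program $P$ and one of its lines, $p_*$. We now define a bimolecular CRN $N_P$. We write $A\cat{Y}B$ for the catalyzed reaction $A+Y\to B+Y$.

The \emph{clocks} $Y_1,\ldots,Y_{207}$ are advanced by a species $G$:
\[\varnothing\cat{G}Y_1,\qquad Y_j\cat{G}Y_j+Y_{j+1}\quad(1\le j<207).\]
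The coins are supplied by two \emph{urn reactions} and $d$ \emph{input reactions}:
\[U_b\cat{G}2U_b\quad(b=0,1),\qquad X_j\cat{G}X_j+C_j\quad(1\le j\le d).\]
The \emph{faces} of coin 0 are the species $H_{0,0}=U_0$ and $H_{0,1}=U_1$. For $j\ge1$, the faces of coin $j$ are $H_{j,0}=Y_1$ and $H_{j,1}=C_j$.

Register $i$ is stored in a species $R_i$. Its molecules turn into short-lived \emph{transmitters} $T_i$, which emit \emph{signals} $S_i$. There is one additional pair $T_0,S_0$.
\begin{align*}
\text{flash:}\quad& R_i\cat{Y_6}T_i &&(1\le i\le m),\\
\text{emission:}\quad& T_i\cat{Y_{207}}T_i+S_i &&(0\le i\le m),\\
\text{decay:}\quad& T_i\cat{Y_{84}}\varnothing,\qquad S_i\cat{Y_{84}}\varnothing &&(0\le i\le m).
\end{align*}

A \emph{leader} is either a molecule $D$, which is \emph{asleep}, or a molecule $L_p^{ab}$, which is \emph{awake} on line $p$. The bits $a$ and $b$ say whether its two \emph{ears} are open (1) or closed (0). The first ear is for $S_1,\ldots,S_m$, and the second is for $S_0$. For all $p$, $a$, $b$, and $1\le i\le m$ we include the following reactions.
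\begin{align*}
\text{drive:}\quad& L_p^{ab}\cat{Y_2}L_p^{ab}+G &&\text{unless $p$ is a $\wait$ line},\\
\text{hearing:}\quad& L_p^{1b}+S_i\to L_{p'}^{0b} &&\text{if $p$ is $\dec(i;p',p'')$},\\
& L_p^{1b}+S_i\to L_p^{0b}+R_i &&\text{otherwise},\\
\text{reopening:}\quad& L_p^{0b}\cat{Y_{27}}L_p^{1b},\qquad L_p^{a0}\cat{Y_{27}}L_p^{a1},\\
\text{call:}\quad& L_p^{a1}\cat{Y_1}L_p^{a0}+T_0,\\
\text{sleep and wake:}\quad& L_p^{a1}+S_0\to D,\qquad D\to L_{p_*}^{11}.
\end{align*}
The remaining reactions require both ears to be open.
\begin{align*}
\text{increment:}\quad& L_p^{11}\cat{Y_1}L_{p'}^{11}+R_i &&\text{if $p$ is $\inc(i;p')$},\\
\text{timeout:}\quad& L_p^{11}\cat{Y_1}L_{p''}^{11} &&\text{if $p$ is $\dec(i;p',p'')$},\\
\text{toss:}\quad& L_p^{11}\cat{H_{j,b}}L_{p_b}^{11}\quad(b=0,1) &&\text{if $p$ is $\toss(j;p_0,p_1)$},\\
\text{wait:}\quad& L_p^{11}\to L_{p'}^{11} &&\text{if $p$ is $\wait(p')$}.
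\end{align*}
A \emph{move} is one of these last four kinds of reaction or a hearing of the first kind, which we call a \emph{decrement}. A \emph{standard state} consists of one molecule each of $L_{p_*}^{11}$, $G$, $U_0$, and $U_1$, together with any numbers of $X_1,\ldots,X_d$.

The number of leaders is constant, and the count of $G$ never decreases. Distinct reactions have distinct net effects unless both are drives, so each kind of reaction named above is a channel.

Intuitively, the clocks are the powers of one growing quantity, so they separate time scales whatever the rate constants are. They reach infinity in finite time if the leader keeps driving, and a $\wait$ line suspends the driving for a time of order 1. The registers form a memory that is continually refreshed. Each molecule $R_i$ soon destroys itself in a burst of signals, which the leader hears quickly because the signals are numerous. The leader replaces the molecule unless it wants a decrement, and it ignores the rest of the burst. A long silence means that the register is empty. Calls serve only to put surplus leaders to sleep when the initial state is not standard.

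\section{The simulation theorem}\label{sec:sim}

Throughout this section, $N_P$ has arbitrary positive rate constants, and $\btau$ is a random trajectory satisfying one of two hypotheses.
\begin{enumerate}
\item[(A)] The initial state is standard.
\item[(B)] The initial state is arbitrary, $P$ has no $\toss$ lines, and $\btau$ is Zeno.
\end{enumerate}
All arguments in this section are deterministic consequences of Lemma~\ref{lem:reg}. The name of a species also denotes its count at time $t$, and
\[s=s(t)=\int_0^tG.\]
A statement holds for \emph{late} $t$ if it holds on some interval $(t_0,\zeta)$. Implied constants may depend on $\btau$ but not on $t$, and $\Ot$ hides a fixed power of $\ln s$.

\subsection{Clocks}

\begin{lemma}\label{lem:clock}
As $t\uparrow\zeta$, we have $s\to\infty$, $t=O(s)$, $Y_j=\Theta(s^j)$, and $G=O(s^{3/2})$. Every channel $E$ that contains no urn reaction has $n_E(t),\Lambda_E(t)\le s^{O(1)}$.
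\end{lemma}

\begin{proof}
Let $x=2+s+t$. We use \eqref{eq:lln} repeatedly. The reactions that produce $Y_1$, $C_j$, and $Y_{j+1}$ have integrated rates proportional to $s$, $X_js$, and $\int Y_j\,ds$, respectively. By induction, $Y_j=O(x^j)$, and $Y_j=\Theta(s^j)$ if $s\to\infty$.

The leader reactions other than hearings, tosses, and sleeps have total rate $O(x^{27})$, so they fire $O(x^{28})$ times. Between two of them, a given leader takes part in at most one hearing (which closes an ear), one toss (which leads to an $\inc$ line), and one sleep. So there are $O(x^{28})$ leader reactions in all. This bounds by a power of $x$, in turn, the number of molecules $R_i$ ever present, the numbers of flashes and transmitters, the emission rate, and the numbers of emissions and decays. Finally, the integrated rate $\Lambda$ of an urn reaction satisfies $\Lambda'=O(U_bG)=O((1+\Lambda)s')$, so $\ln(1+\Lambda)=O(s)$.

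If $\zeta<\infty$ and $s$ were bounded, there would thus be only finitely many reactions, which is impossible. If $\zeta=\infty$, then (A) holds and $s\ge t$. In both cases $s\to\infty$. Hence $G\ge1$ at late times, $t=O(s)$, and $x=O(s)$.

Now let $\Lambda$ be the integrated rate of the drive channel. At late times $s'=G=\Theta(1+\Lambda)$ and $\Lambda'=O(s^2)$, so
\begin{equation}\label{eq:drive}
(1+\Lambda)\Lambda'=O(s^2s').
\end{equation}
Integrating gives $G=O(s^{3/2})$.
\end{proof}

Since $t=O(s)$, a channel with rate $O(s^b)$, where $b\ge0$, fires $O(s^{b+1})$ times by time $t$. Since $dt=ds/G$, we also have
\begin{equation}\label{eq:diverge}
\int_0^\zeta s\,dt=\infty.
\end{equation}
Moreover, $s^{-1/2}$ has a bounded derivative at late times. So for late $t$ the \emph{window} $[t-1/s,\,t+1/s]$ lies in $[0,\zeta)$, and $s$ varies over it by a factor $1+o(1)$. Lemma~\ref{lem:reg} now takes the following form.

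\begin{observation}\label{obs:timing}
Let $t$ be late, and let $E$ and $F$ be channels that contain no urn reaction.
\begin{enumerate}
\item[\rm(T1)] For every interval $I$ in the window of $t$,
\[\tfrac12\Lambda_F(I)-O(\ln^2s)\le n_F(I)\le2\Lambda_F(I)+O(\ln^2s).\]
In particular, if $b\ge2$ and $F$ has rate $\Omega(s^b)$ from time $t$ until it next fires, then it fires within time $\Ot(s^{-b})$.
\item[\rm(T2)] Suppose that $E$ fires at $t$ and $n_E(t)=O(s^a)$. If $F$ fires at a time $t'>t$ in the window of $t$ and has rate $O(s^b)$ on $(t,t')$, then $t'-t=\Omega(s^{-2a-b})$.
\end{enumerate}
\end{observation}

\subsection{Signals}

\begin{lemma}\label{lem:signal}
Let $0\le i\le m$, let $t$ be late, and let $I$ be an open interval in the window of $t$.
\begin{enumerate}
\item If $I$ has length $s^{-84}\ln^5s$ and no $T_i$ is produced in $I$, then $T_i$ and $S_i$ are both extinct before the end of $I$.
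\item If $I$ has length $s^{-103}$, and throughout $I$ we have $T_i\ge1$ and some leader's ear for $S_i$ is open, then some $S_i$ reacts with a leader in $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Cut $I$ into pieces of length $s^{-84}\ln^3s$. If $T_i=y\ge1$ at the end of a piece, then $T_i\ge y$ throughout that piece, so its decay has integrated rate $\Omega(y\ln^3s)$ there. By (T1), at least $y$ decays occur in the piece. Thus each piece at least halves $T_i$. Since $T_i\le s^{O(1)}$, it is extinct after $O(\ln s)$ pieces. No $S_i$ is produced after that, and the same argument applies to $S_i$.

2. Suppose not. Applying (T1) to the reactions of $S_i$ with leaders gives $\int_IS_i=O(\ln^2s)$. By (T1) again, only $\Ot(s^{84})$ molecules $S_i$ decay in $I$, while $\Omega(s^{207-103})=\Omega(s^{104})$ are emitted in the first half of $I$. Hence $S_i=\Omega(s^{104})$ throughout the second half, and $\int_IS_i=\Omega(s)$, a contradiction.
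\end{proof}

\subsection{Leaders}

\begin{lemma}\label{lem:leader}
At late times exactly one leader is awake, and no leader falls asleep or wakes.
\end{lemma}

\begin{proof}
Calls have rate $O(s)$, so there are $O(s^2)$ calls by time $t$.

Assume (A), so that there is one leader. Suppose that it falls asleep at a late time. By Lemma~\ref{lem:signal}(1), it made a call in the preceding $\Ot(s^{-84})$ units of time. That call closed its second ear, which must have reopened since. But (T2) says that this reopening takes time $\Omega(s^{-4-27})$, a contradiction. So there are finitely many sleeps. If the leader stayed asleep forever, then $G$ would be bounded, and $s\to\infty$ would force $\zeta=\infty$. The wake channel would then have unbounded integrated rate but finitely many firings, contradicting \eqref{eq:lln}.

Assume (B). The wake channel has bounded rate and $\zeta<\infty$, so there are finitely many wakes, and hence finitely many sleeps. The number of awake leaders is therefore eventually a constant $\ell$. If $\ell=0$, then $G$ and $s$ are bounded, which is false. Suppose that $\ell\ge2$.

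By Lemma~\ref{lem:signal}(1) and at most $\ell$ applications of (T1), a late stretch of time $\Ot(s^{-27})$ without calls suffices for $T_0$ to die out and for all second ears to open. There are infinitely many calls, since otherwise the call channel would eventually have rate $\Omega(s)$, contradicting \eqref{eq:lln} and \eqref{eq:diverge}. By (T2), late calls are $\Omega(s^{-5})$ apart. So just after a late call there is exactly one $T_0$, and some other leader has an open second ear, which it keeps open for time $\Omega(s^{-5})$. By (T2), this $T_0$ survives for time $\Omega(s^{-4-84})$. By Lemma~\ref{lem:signal}(2), some leader falls asleep, a contradiction.
\end{proof}

From now on, ``the leader'' is the one that is awake at late times.

\subsection{Registers}

We say that $\btau$ \emph{eventually follows} an execution of $P$ if, from some time on, the leader's successive moves are the successive steps of that execution.

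\begin{lemma}\label{lem:register}
There are $O(s^2)$ moves by time $t$, and $\btau$ eventually follows an execution of $P$.
\end{lemma}

\begin{proof}
Increments have rate $O(s)$, and one of any two consecutive late moves is an increment. This proves the first claim. We prove the second in four steps.

\emph{Step 1: the registers are small.} Consecutive late hearings are separated by a reopening, so there are $O(s^{28})$ hearings by time $t$. By (T2), the first ear stays closed for time $\Omega(s^{-56-27})=\Omega(s^{-83})$ after a late hearing. By Lemma~\ref{lem:signal}(1), each late hearing has a flash in the preceding $\Ot(s^{-84})$ units of time. Hence there is a flash between any two late hearings. Each flash lowers $\sum_iR_i$ by 1, and each hearing or increment raises it by at most 1. Therefore $\sum_iR_i=O(s^2)$.

\emph{Step 2: each late flash is heard exactly once.} By step 1, flashes have rate $O(s^8)$ and number $O(s^9)$. By (T2), late flashes are $\Omega(s^{-18-8})=\Omega(s^{-26})$ apart. Consider a late flash of $R_i$. In the flash-free interval before it, all $T_j$ and $S_j$ with $j\ge1$ die out within time $\Ot(s^{-84})$. By (T1), the first ear is open within a further time $\Ot(s^{-27})$, and it stays open. Thus, just after the flash, the first ear is open, and a single $T_i$ is the only molecule of these species.

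By (T2), this $T_i$ survives for time $\Omega(s^{-18-84})=\Omega(s^{-102})$. Only a hearing can close the first ear, so by Lemma~\ref{lem:signal}(2) the leader hears $S_i$ within time $s^{-103}$. By step 1, there is no other hearing before the next flash.

\emph{Step 3: late moves are correct.} Let $r_i=R_i+1$ between a flash of $R_i$ and its hearing, and let $r_i=R_i$ at other late times. Then $r_i$ changes only at moves. It rises by 1 at an increment of register $i$, and it falls by 1, from a positive value, at a decrement of register $i$. So the moves are legal steps of $P$ on the contents $(r_1,\ldots,r_m)$, provided that no timeout occurs on a positive register.

Suppose that a late move brings the leader to a line $\dec(i;p',p'')$ with $r_i>0$. By (T2), no timeout occurs for time $\Omega(s^{-4-1})$. If a flash of $R_i$ is waiting to be heard, then it is heard within time $O(s^{-103})$. Otherwise $R_i\ge1$ until the next flash of $R_i$, which by (T1) occurs within time $\Ot(s^{-6})$ and is then heard. In both cases the leader leaves the line by a decrement.

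\emph{Step 4: there are infinitely many moves.} By (T1), a late hearing or call closes an ear for time $\Ot(s^{-27})$. There are $O(s^9)$ such closings by time $t$, so the $n$th occurs when $s=\Omega(n^{1/9})$, and it contributes $\Ot(s^{-26})=O(n^{-2})$ to $\int s\,dt$. Thus the times at which an ear is closed contribute only a finite amount to \eqref{eq:diverge}, and they have finite total length.

Suppose that the leader stays on one line forever. If it is not a $\wait$ line, then moves have rate $\Omega(s)$ whenever both ears are open. (For a toss of coin 0, hypothesis (A) holds, and $U_b\ge1$ implies $U_b=\Omega(s)$ by \eqref{eq:lln}.) If it is a $\wait$ line, then $G$ is bounded, so $\zeta=\infty$, and moves have a constant positive rate whenever both ears are open. In both cases the moves have unbounded integrated rate, contradicting \eqref{eq:lln}.
\end{proof}

\subsection{Waiting and blowing up}

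We now prove our main theorem.

\begin{theorem}[Zeno simulation]\label{thm:sim}
Let $P$ be a register program, give the bimolecular CRN $N_P$ any positive rate constants, and let $\btau$ be a trajectory that is random relative to these constants.
\begin{enumerate}
\item If $\btau$ starts in a standard state, then it eventually follows an execution of $P$, and it is Zeno if and only if that execution waits finitely often.
\item If $P$ has no $\toss$ lines and $\btau$ is Zeno, then, whatever its initial state, $\btau$ eventually follows an execution of $P$ that waits finitely often.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases Lemma~\ref{lem:register} provides the execution. The wait channel has bounded rate, so if it fires infinitely often, then $\zeta=\infty$ by \eqref{eq:lln}.

Suppose that it fires finitely often. The leader leaves every line that it enters, so at late times it is never on a $\wait$ line, and the drive channel has rate $\Omega(s^2)$. Hence \eqref{eq:drive} also holds with $\Omega$ in place of $O$, and $G=\Omega(s^{3/2})$. For late $t$ this gives
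\[\zeta-t=\int_{s(t)}^\infty\frac{ds}{G}<\infty.\qedhere\]
\end{proof}

\section{Zeno probabilities}\label{sec:prob}

We say that $N_P$ is \emph{normalized with parameters} $\theta_1,\ldots,\theta_d$ if it starts in a standard state, all rate constants except those of the input reactions are 1, and $\theta_j$ is the count of $X_j$ times the rate constant of the $j$th input reaction. Let $\varphi(\theta)=\theta/(1+\theta)$, applied coordinatewise to vectors.

\begin{lemma}\label{lem:coin}
Let $N_P$ be normalized with parameters $\theta$. On every random trajectory, the \emph{urn limit}
\[u=\lim_{t\uparrow\zeta}\frac{U_1}{U_0+U_1}\]
exists, and the execution in Theorem~\ref{thm:sim} has biases $z=(u,\varphi(\theta))$. The random variable $u$ is uniformly distributed on $[0,1]$.
\end{lemma}

\begin{proof}
The urn reaction for $U_b$ has integrated rate $\Lambda=\int U_b\,ds\ge s$. By \eqref{eq:lln}, $U_b=\Lambda+O(\Lambda^{2/3})$ at late times, so
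\[\frac{d\ln\Lambda}{ds}=1+O(\Lambda^{-1/3}).\]
This is eventually at least $1/2$, so the error term is $O(e^{-s/6})$. Integrating gives $U_b=w_be^s(1+O(e^{-s/6}))$ for some $w_b>0$. Hence $u=w_1/(w_0+w_1)$ exists. Also $Y_1=s+O(s^{2/3})$ and $C_j=\theta_js+O(s^{2/3})$ by \eqref{eq:lln}. So for every coin $j$,
\[\pi_j:=\frac{H_{j,1}}{H_{j,0}+H_{j,1}}=z_j+O(s^{-1/3}).\]

Suppose that coin $j$ is tossed infinitely often, and now let $\Lambda$ be the integrated rate of its tosses. By Lemma~\ref{lem:register} and \eqref{eq:lln}, $\Lambda=O(s^2)$, so $\pi_j=z_j+O(\Lambda^{-1/6})$. The tosses with outcome 1 therefore have integrated rate $\int\pi_j\,d\Lambda=z_j\Lambda+O(\Lambda^{5/6})$. Applying \eqref{eq:lln} to both channels proves the claim about biases.

Almost surely there are infinitely many urn reactions. Given the past, and given that the next reaction is an urn reaction, it produces $U_b$ with probability $U_b/(U_0+U_1)$. So the sequence of these indices $b$, which we call the \emph{color sequence}, is drawn from P\'olya's urn with one ball of each color. Its law is the uniform mixture of the Bernoulli measures, and its limiting frequency $u$ is uniform.
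\end{proof}

The leader reads the urn without changing it. This is why the errors of the simulation, although they have positive probability, do not disturb the distribution of $u$. Combining Lemma~\ref{lem:prog}(1), Theorem~\ref{thm:sim}, and Lemma~\ref{lem:coin} gives the following.

\begin{theorem}\label{thm:event}
From a description of a $\Sigma^0_2$ set $Z\subseteq[0,1]^{d+1}$ one can compute a program $P$ such that, whenever $N_P$ is normalized with parameters $\theta$, every trajectory $\btau$ that is random relative to the rate constants satisfies
\[\btau\text{ is Zeno}\iff(u(\btau),\varphi(\theta))\in Z.\]
The Zeno probability is the Lebesgue measure of $\{u\mid(u,\varphi(\theta))\in Z\}$.
\end{theorem}

Fix $a,b\in\N$ and let $\mathcal D=\N^a\times(0,\infty)^b$. Take any CRN, designate $a$ of its initial counts and $b$ of its rate constants as variables, and fix all the others. The Zeno probability is then a function $f:\mathcal D\to[0,1]$, which we say that the network \emph{realizes}.

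\begin{theorem}[Characterization of Zeno probabilities]\label{thm:prob}
There is a bimolecular CRN $N_{a,b}$ such that, for every $f:\mathcal D\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item Some CRN, with reactions of any order, realizes $f$.
\item For every rational $c$, the set $\{y\in\mathcal D\mid f(y)>c\}$ is $F_\sigma$.
\item $N_{a,b}$ realizes $f$, with one fixed rate constant set to a suitable positive real number and the other fixed rate constants set to 1.
\end{enumerate}
Moreover, some CRN whose fixed rate constants are rational realizes $f$ if and only if the sets in condition 2 are $\Sigma^0_2$ uniformly in $c$. In that case some bimolecular CRN whose fixed rate constants are all 1 realizes $f$.
\end{theorem}

\begin{proof}
(1 $\implies$ 2)\quad For $n,T\in\N$, let $g_{n,T}(y)$ be the probability that at least $n$ reactions occur by time $T$. This is a finite sum, over paths of length $n$, of integrals over a simplex of products of rates and exponentials. So it is continuous in $y$, and it is uniformly computable if the fixed rate constants are rational. As $n\to\infty$ it decreases to $\mu(\zeta\le T)$. Hence
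\begin{equation}\label{eq:sigma2}
f(y)>c\iff(\exists T)(\exists j)(\forall n)\ \ g_{n,T}(y)\ge c+2^{-j}.
\end{equation}
This proves condition 2 and its effective version.

(2 $\implies$ 3)\quad The space $\mathcal D$ is an effective countable union of compact boxes, so $\varphi$ maps its $F_\sigma$ subsets to $F_\sigma$ subsets of $[0,1]^{a+b}$, and likewise for $\Sigma^0_2$ subsets. Therefore
\[Z_f=\{(u,\varphi(y))\mid0\le u<f(y)\}=\bigcup_{c\in\Q\cap[0,1]}[0,c]\times\varphi(\{f>c\})\]
is $F_\sigma$, and it is $\Sigma^0_2$ under the effective hypothesis. In the latter case we apply Theorem~\ref{thm:event} to $Z_f$. For $j\le a$, we let $y_j$ be the count of $X_j$ and give the $j$th input reaction rate constant 1. For $j>a$, we use one molecule $X_j$ and let $y_j$ be that rate constant. Then $\theta=y$, and the Zeno probability is the length of $[0,f(y))$. This proves the last two claims of the theorem.

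For the general case we use one more coin. Enumerate the open rational boxes of $\R^{1+a+b}$ as $B_0,B_1,\ldots$. For $A\subseteq\N$ let $\gamma(A)=\frac14+\sum_{n\in A}3^{-n-1}$, so that $\gamma$ is a computable injection of Cantor space into $(0,1)$. The sets
\[V_e=\big\{(z,\gamma(A))\ \big|\ z\in[0,1]^{1+a+b},\ A\subseteq\N,\text{ and }z\notin B_i\text{ whenever }\langle e,i\rangle\in A\big\}\]
are computable images of uniformly effectively compact sets, so $V=\bigcup_eV_e$ is $\Sigma^0_2$. Let $N_{a,b}$ be the network that Theorem~\ref{thm:event} gives for $V$. Every closed set is the complement of a union of boxes $B_i$, so the $F_\sigma$ set $Z_f$ equals $\{z\mid(z,\gamma(A))\in V\}$ for some $A$. Use one molecule of the last input species, give its input reaction the rate constant $\varphi^{-1}(\gamma(A))$, and treat the other inputs as before.

(3 $\implies$ 1)\quad This is immediate.
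\end{proof}

When $b=0$, condition 2 always holds. So for \emph{every} sequence $p_0,p_1,\ldots$ in $[0,1]$, one rate constant of $N_{1,0}$ can be set so that the network, started with $n$ molecules of $X_1$, blows up with probability exactly $p_n$. When $b>0$, condition 2 holds for every continuous $f$, for every pointwise limit of continuous functions, and for the indicator function of the rational points.

\section{Zeno computation and undecidability}\label{sec:comp}

By Theorem~\ref{thm:prob}, a network with rational rate constants can blow up with probability 1 on the inputs in a set $A\subseteq\N$, and with probability 0 on all others, exactly when $A$ is $\Sigma^0_2$. We next use the output convention of \cite{CDS}, in which some species vote 0 or 1 and the vote must eventually be correct.

\begin{theorem}\label{thm:delta}
For every $\Delta^0_2$ set $A\subseteq\N$ there is a bimolecular CRN, with all rate constants 1, that behaves as follows when started in the standard state with $x$ molecules of $X_1$. Every random trajectory is Zeno, and from some time before $\zeta$ until $\zeta$ it has exactly one voting molecule, which votes $1_A(x)$. The distribution of $\zeta$ depends on neither $A$ nor $x$.
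\end{theorem}

\begin{proof}
Take $P$ from Lemma~\ref{lem:prog}(3), and let $L_p^{ab}$ vote the label of $p$. Theorem~\ref{thm:sim} and Lemma~\ref{lem:coin} give the first claim.

For the second, record only the counts of $G$, the clocks, $T_0$, and $S_0$, together with whether the leader is asleep and, if it is not, whether its second ear is open. Since $P$ has no $\wait$ lines, the rates at which this record changes depend only on the record, by rules that involve neither $P$ nor $x$. Since $Y_1\to\infty$, the record almost surely changes infinitely often before $\zeta$. So $\zeta$ is the lifetime of one fixed CTMC.
\end{proof}

We now turn to the problem of recognizing blowup.

\begin{theorem}\label{thm:complete}
The following hold both for all CRNs and for bimolecular CRNs.
\begin{enumerate}
\item Given a network, rational rate constants, and an initial state, it is $\Pi^0_2$-complete to decide whether the Zeno probability is 0.
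\item Given only a network, it is $\Pi^0_2$-complete to decide whether the Zeno probability is 0 for all positive rate constants and all initial states.
\item Given the same data as in part 1, it is $\Pi^0_3$-complete to decide whether the Zeno probability is 1.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in parts 1 and 3 follow from \eqref{eq:sigma2}. For part 2, regard $g_{n,T}$ as a function of all the rate constants. By Dini's theorem, the property holds if and only if, for every initial state, all $T,j\in\N$, and every compact rational box $B$ of positive rate constants, there is an $n$ with $\max_Bg_{n,T}<2^{-j}$. This condition is $\Pi^0_2$.

Given a $\Sigma^0_2$ sentence $\psi$, take $P$ from Lemma~\ref{lem:prog}(2). If $\psi$ is false, then by Theorem~\ref{thm:sim}(2) no random trajectory of $N_P$ is Zeno, for any rate constants and any initial state. If $\psi$ is true, then by Theorem~\ref{thm:sim}(1) every random trajectory from a standard state is Zeno, for any rate constants. This proves hardness in parts 1 and 2.

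Finally, write a $\Pi^0_3$ sentence as $\forall j\,\psi_j$, where the $\psi_j$ are uniformly $\Sigma^0_2$. The union of the intervals $[2^{-j-1},2^{-j}]$ for which $\psi_j$ is true is a $\Sigma^0_2$ set, and it has measure 1 exactly when the sentence is true. Apply Theorem~\ref{thm:event} with $d=0$.
\end{proof}

In particular, every sound and computably enumerable system of certificates for non-explosion misses some bimolecular network that is non-explosive for all rate constants and all initial states.

\section{How much randomness Zeno laws require}\label{sec:howmuch}

We close by returning to Kolmogorov's program. A trajectory is \emph{Kurtz random} if it lies in every effectively open set of probability 1. It is \emph{weakly 2-random} if it lies in no $\Pi^0_2$ set of probability 0, where a $\Pi^0_2$ set is an intersection of uniformly effectively open sets. Weak 2-randomness implies randomness, which implies Kurtz randomness \cite{DH}.

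\begin{lemma}\label{lem:onto}
Let $N_P$ start in a standard state, with all rate constants 1. Every Martin-L\"of random real $\alpha\in[0,1]$ is the urn limit of a random trajectory.
\end{lemma}

\begin{proof}
We use the following fact \cite[Proposition 3 and Theorem 5]{BHS}. If a computable map from Cantor space to itself is defined almost everywhere, then it maps the Martin-L\"of random sequences onto the sequences that are Martin-L\"of random for the image measure.

Let $\nu$ be the law of the color sequence. It is the image of the uniform measure under the map that splits its input into reals $\beta_0,\beta_1,\ldots$ and outputs, for each $i\ge1$, whether $\beta_i<\beta_0$. Set $\beta_0=\alpha$. For almost every choice of $\beta_1,\beta_2,\ldots$, the input is random, by van Lambalgen's theorem \cite{DH}, and the output has limiting frequency $\alpha$. So some $\nu$-random sequence $w$ has limiting frequency $\alpha$.

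Let $\Gamma$ be the usual simulation algorithm, which splits its input into reals and uses them to choose the successive reactions and sojourn times. It is computable, is defined on every random input, and sends the uniform measure to $\mu$. Taking the color sequence of its output gives a second computable map with image measure $\nu$. So there is a random $\omega$ for which $\Gamma(\omega)$ has color sequence $w$. The trajectory $\Gamma(\omega)$ is random, because $\Gamma$ pulls tests back to tests, and its urn limit is $\alpha$.
\end{proof}

\begin{theorem}\label{thm:howmuch}
Consider CRNs with computable rate constants and a fixed initial state.
\begin{enumerate}
\item If the Zeno probability is 0, then no Kurtz random trajectory is Zeno.
\item If the Zeno probability is 1, then every weakly 2-random trajectory is Zeno. If, in addition, there is a computable sequence of integers $T_j$ with $\mu(\zeta>T_j)\le2^{-j}$, then every random trajectory is Zeno.
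\item Let $\alpha\in[0,1]$ be any real that is Martin-L\"of random but not weakly 2-random. There is a bimolecular CRN, with all rate constants 1, that has Zeno probability 1 and has a random, non-Zeno trajectory with urn limit $\alpha$.
\end{enumerate}
In particular, some bimolecular CRN blows up almost surely but not on every random trajectory, and for this network $\mu(\zeta>T)$ tends to 0 with no computable rate of convergence.
\end{theorem}

\begin{proof}
The sets $\{\zeta>T\}$, for $T\in\N$, are uniformly effectively open, and their intersection is the set of non-Zeno trajectories. In part 1 each of them has probability 1. In part 2 their intersection is a $\Pi^0_2$ set of probability 0, and under the additional hypothesis the sets $\{\zeta>T_j\}$ form a test.

For part 3, let $H\subseteq[0,1]$ be a $\Pi^0_2$ set of measure 0 that contains $\alpha$, and apply Theorem~\ref{thm:event} to $Z=[0,1]\setminus H$ with $d=0$. The Zeno probability is 1. By Lemma~\ref{lem:onto}, some random trajectory has urn limit $\alpha$, and it is not Zeno because $\alpha\notin Z$.

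Chaitin's halting probability is Martin-L\"of random but not weakly 2-random \cite{DH}, so part 3 is not vacuous. The claim about the rate of convergence then follows from part 2.
\end{proof}

\end{document}
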